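# The Hardness of Effective Givens Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A short product of Givens rotations that is close to an orthogonal matrix gives a fast algorithm for that matrix. We prove two worst-case hardness results for finding such products in dimension $d$.

First, for every fixed rational tolerance $\epsilon\in(0,1]$ in operator norm and every $k$, it is NP-hard under randomized reductions to distinguish matrices that need at most $5d$ rotations from matrices that need more than $d\log^k d$. Unless NP has randomized quasi-polynomial algorithms, the gap grows to a factor $2^{(\log d)^{1-\gamma}}$ for every $\gamma>0$. The tolerance is the same on both sides of these gaps. As a consequence, deciding whether a weighted graph has a fast approximate Fourier transform of this form is NP-hard under randomized reductions.

Second, unless P = NP, the error of the best $N$-term product cannot be approximated in polynomial time even within an exponential factor. This holds in the operator and Frobenius norms, and it remains true if the algorithm may use $(1+c)N$ rotations, for an absolute constant $c>0$.

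## 1. Introduction

Multiplying a vector by a dense orthogonal matrix takes $\Theta(d^2)$ operations, while a product of $N$ Givens rotations can be applied in $\mathcal O(N)$. Motivated by the fast Fourier transform, Frerix and Bruna (2019) call an approximation *effective* if $N=\mathcal O(d\log d)$. They show that almost no matrix has an effective approximation in operator norm, and they propose a descent method for the structured matrices that do. Their main application is the Fourier transform of a graph.

This program raises two questions. Given $U$ and $N$, can we find a nearly best $N$-term product? Can we recognize the matrices that admit an effective approximation? Frerix and Bruna remark, without proof, that exact optimization is NP-hard. Even a proof of that remark would leave both questions open. An algorithm that loses a logarithmic factor in $N$ would still find a fast transform whenever one exists.

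We give negative answers to both questions in the worst case. Write $\mathrm C_\epsilon(U)$ for the least number of rotations that approximate $U$ to operator norm error $\epsilon$, up to a signed permutation.

**The error cannot be approximated (Theorem 1).** There is a constant $c>0$ such that, for all sufficiently small $\epsilon$, the following two cases are NP-hard to distinguish:

- some product of $N$ rotations has operator norm error at most $\epsilon$;
- every product of $(1+c)N$ rotations has normalized Frobenius error at least $c\,\epsilon^{2/3}$.

The reduction is deterministic, and $\epsilon$ may be a constant or exponentially small.

**The number of factors cannot be approximated (Theorem 2).** For fixed $\epsilon\in(0,1]$ and $k$, distinguishing $\mathrm C_\epsilon(U)\le 5d$ from $\mathrm C_\epsilon(U)>d\log^kd$ is NP-hard under randomized reductions. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable criterion characterizes effective approximability at a given operator norm tolerance.

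Each theorem has a large gap in one of the two quantities, error or length. We do not prove large gaps in both at once.

The difficulty in both proofs is that a competing product may use arbitrary planes, angles and cancellations. For Theorem 1 we show that a product with few factors to spare must reproduce most of a prescribed graph. What remains is the problem of ordering its factors.

Theorem 2 needs superlinear lower bounds, which we obtain by counting. The target is built from random vectors attached to the labels of a constraint satisfaction problem. A satisfying assignment selects a small set of these vectors that reduces the error in all worst directions simultaneously. If every assignment is poor, no orthogonal matrix with a short description does so.

## 2. Related Work

Short Givens products have been computed by truncated Jacobi iterations (Le Magoarou et al., 2018), by coordinate descent on the orthogonal group (Shalit and Chechik, 2014; Frerix and Bruna, 2019), and by greedy updates of single factors (Rusu and Rosasco, 2019; 2020). We know of no earlier hardness proof for the underlying problem with unrestricted planes and angles.

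For related models, Le et al. (2023) prove NP-hardness of factorization into two matrices with prescribed supports. Boyar et al. (2013) rule out an approximation scheme for the shortest linear straight-line program. Chia et al. (2022) study circuit minimization for explicitly given unitaries.

Reductions that insert random tables and then bound circuit size by their information content were developed for Boolean circuits by Ilango et al. (2020) and Hirahara (2022). We borrow this idea in Section 5. Hirahara's inapproximability results exploit partial functions, whose unspecified values are free. Our input is a complete matrix, and the operator norm supplies the corresponding freedom. Decoding a labeling from short lists of labels is a standard step in reductions from Label Cover (Arora et al., 1997).

Section 4 builds on Karp's (1972) reduction from vertex cover to feedback arc set. It also uses the time-respecting walks of temporal networks (Kempe et al., 2002).

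On the average-case side, Vaikuntanathan and Zamir (2026) conjecture that products of $d\operatorname{polylog}d$ random rotations are computationally indistinguishable from Haar matrices. Pillai et al. (2026) prove this for low-degree polynomial tests. Our results concern worst-case inputs and use no average-case assumption.

## 3. Givens Factorization and Increasing Walks

A Givens factor is a matrix $\exp(\alpha(e_je_i^T-e_ie_j^T))$ with $i\ne j$. Let $\mathcal G_N$ be the set of products of at most $N$ factors, and let $\mathcal P_d$ be the group of signed permutation matrices. We define
$$
\mathrm C_\epsilon(U)=\min\{N:\ \|U-V\|_2\le\epsilon\text{ for some }V\in\mathcal G_N\mathcal P_d\}.
$$
Allowing a signed permutation corresponds to the symmetrized criterion of Frerix and Bruna. In Theorems 1 and 2 the upper bounds use no permutation and the lower bounds allow one, so both conventions are covered. Input matrices are rational and exactly orthogonal. For matrices, $\mathcal O(\cdot)$ refers to the operator norm.

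Quarter turns are signed permutations. Conjugating a Givens factor by a signed permutation gives a factor with the same absolute angle. Hence every element of $\mathcal G_M\mathcal P_d$ can be written as
$$
V=P\,G_M\cdots G_1,\qquad P\in\mathcal P_d,\qquad\text{all angles in }[-\pi/4,\pi/4].\tag{1}
$$

The *factor graph* $H$ is the multigraph on the $d$ coordinates with one edge for each factor. The edge of $G_r$ has time $r$. A walk is *increasing* if the times of its edges strictly increase.

Expanding the product shows that $(G_M\cdots G_1)_{ij}$ is a sum over increasing walks from $j$ to $i$. The weight of a walk has one signed sine for each edge it crosses. It has one cosine for each factor that acts on its current vertex while it waits there.

**Lemma 1.** *Let $i,j,k$ be distinct vertices in a component of $H$ that is a tree, and let $Z=G_M\cdots G_1$, with angles as in (1).*

*(a) $|Z_{ij}|\le1/\sqrt2$.*

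*(b) If $Z_{ij}\neq0$ and $Z_{ji}\ne0$, then $ij$ is an edge.*

*(c) If $ij$ and $jk$ are edges and $Z_{ki}\ne0$, then $ij$ is earlier than $jk$.*

*Proof.* An increasing walk repeats no edge, so in a tree it is the unique path between its ends. Its weight contains a sine, which gives (a). A path that increases in both directions has one edge, which gives (b). Uniqueness of the path gives (c). ∎

Part (b) survives the addition of a few cycles. The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of components.

**Lemma 2.** *Let $H$ be a loopless multigraph with distinct edge times and cycle rank $r$. There is a set of at most $8r$ vertices with the following property. If $u\neq v$ are not adjacent and are joined by increasing walks in both directions, then the set contains $u$ or $v$.*

*Proof.* The core of $H$ is obtained by repeatedly deleting vertices of degree at most one. Let $Z$ contain all vertices of core degree at least three, and one vertex from each core component that is a cycle. A core component of cycle rank $r'$ satisfies $\sum(\deg-2)=2r'-2$. Therefore $|Z|\le2r$, and the core degrees in $Z$ sum to at most $6r$.

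From each vertex of $Z$, follow each incident core edge and continue through vertices outside $Z$. Mark the first vertex, if any, at which the edge time decreases. Our set consists of $Z$ and the at most $6r$ marked vertices.

Concatenate the two given walks into a closed walk. Each of them has at least two edges. If the same edge is used on both sides of a junction, delete these two steps. The new junction is then increasing. This cannot happen at both junctions, since the times would increase cyclically.

We obtain a nonempty closed walk without backtracking whose times decrease only at $u$ or $v$. They must decrease somewhere. The walk lies in the core and contains a cycle, so it visits $Z$. Follow it from a visit to $Z$ until the first decrease. The vertex where this occurs is in $Z$, or it was marked from the last vertex of $Z$ visited before it. ∎

## 4. Hardness of the Best $N$-Term Approximation

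We use the gap version of vertex cover. There is a constant $\gamma_0\in(0,1)$ such that, given a cubic graph on $n$ vertices and $k\le n$, it is NP-hard to distinguish a minimum cover of size at most $k$ from one of size more than $k+\gamma_0n$ (Arora et al., 1998; Chlebík and Chlebíková, 2006).

Given the cubic graph and an integer $L\ge25$, construct an oriented graph $\Gamma$ as follows.

- Each vertex $v$ becomes a path $v^-\to v^0\to v^+$.
- Each ordered pair $(v,w)$ of neighbors becomes a directed path with $L$ edges from $v^+$ to $w^-$. We call this path a *lane*.

The graph $\Gamma$ has $d=3nL$ vertices, $d+2n$ edges, maximum degree four, and no cycles of length at most four.

We prescribe an order $\prec$ on each pair of adjacent edges. Put $e\prec f$ if the head of $e$ is the tail of $f$. Give the three edges entering each $v^-$ an arbitrary linear order, and do the same for the three edges leaving each $v^+$.

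For $e=(i\to j)$ let $X_e=e_je_i^T-e_ie_j^T$, and let $X=\sum_eX_e$. For a small rational $t>0$, define
$$
Y=tX+\frac{t^2}{2}\sum_{e\prec f}[X_f,X_e],\qquad U=(I+Y/2)(I-Y/2)^{-1}.
$$
Then $U\in SO(d)$ is rational, and
$$
U=I+tX+t^2\Big(\frac12\sum_eX_e^2+\sum_{e\prec f}X_fX_e\Big)+\mathcal O(t^3).\tag{2}
$$
Throughout this section, $t$ is below a small absolute constant. All implied constants are absolute and, in particular, independent of $L$. For $i\to j\to l$, equation (2) gives
$$
U_{ii}=1-\mathcal O(t^2),\qquad |U_{ij}|,|U_{ji}|=t+\mathcal O(t^3),\qquad U_{li}=t^2+\mathcal O(t^3).\tag{3}
$$
Thus the first-order term of $U$ specifies the planes. The second-order term specifies an order for them, and this order has cycles.

**Lemma 3.** *If the cubic graph has a vertex cover of size $k$, then some $V\in\mathcal G_{d+2n+k}$ satisfies $\|U-V\|_2=\mathcal O(t^3)$.*

*Proof.* Every cycle of $\prec$ uses the relations at $v^0$ and $w^0$ for two neighbors $v,w$. Dropping the relation at $v^0$ for each $v$ in the cover therefore makes $\prec$ acyclic. Let $V_0$ be the product of the factors $\exp(tX_e)$, applied in an order that extends the remaining relations.

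The coefficient of $t^r$ in $V_0$ is entrywise dominated by the $r$-th power of the undirected adjacency matrix of $\Gamma$. Its norm is therefore at most $4^r$. So $V_0$ has expansion (2), except that $X_fX_e$ is replaced by $X_eX_f$ for each violated relation.

A violation at $v^0$ is corrected by the factor $\exp(t^2[X_f,X_e])$, which rotates the plane $(v^-,v^+)$. There are at most $k$ such factors, and their planes are disjoint. Multiplying $V_0$ by them gives $V$. ∎

**Lemma 4.** *Let $M\le d+4n$ and $0<\eta\le1$. Suppose that $V\in\mathcal G_M\mathcal P_d$ satisfies $\|U-V\|_F\le\eta t^2\sqrt n$. Then the cubic graph has a vertex cover of size at most*
$$
M-(d+2n)+\mathcal O(L^{-1}+\eta^2+t^2)\,n .
$$

*Proof.* Write $V$ as in (1), with factor graph $H$. Let $\pi$ be the permutation induced by $P$, so that $V_{ij}=\pm(G_M\cdots G_1)_{\pi(i)j}$. Call an index *bad* if its row or column of $V-U$ has an entry larger than $t^2/4$ in absolute value, and *good* otherwise. There are at most $32\eta^2n$ bad indices.

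*Step 1: $H$ and $\Gamma$ differ in $\mathcal O(n)$ edges.* If $i$ is good and $ij$ is an edge of $\Gamma$, then $V_{ii}$ and $V_{ij}$ are nonzero. Both $i$ and $j$ are then connected to $\pi(i)$ in $H$. Hence $H$ has $\mathcal O(n)$ components, and its cycle rank $r$ is $\mathcal O(n)$.

Delete $r$ factors to make $H$ a forest. This changes $V$ by a matrix of rank at most $2r$ and norm at most two, whose squared Frobenius norm is at most $8r$. If $i$ is good and $\pi(i)\ne i$, Lemma 1(a) shows that the $i$-th diagonal entry drops from more than $0.9$ to at most $1/\sqrt2$. So $\pi$ moves $\mathcal O(n)$ indices.

Restore the deleted factors. Write $\pi$ as a product of $\mathcal O(n)$ transpositions and append these to $H$ as later edges. The resulting graph has cycle rank $\mathcal O(n)$. It contains an increasing walk from $j$ to $i$ whenever $V_{ij}\ne0$. By (3), Lemma 2 and the degree bound, it contains all but $\mathcal O(n)$ edges of $\Gamma$. The same then holds for $H$. Since $M\le|E(\Gamma)|+2n$, the two multigraphs differ in $\mathcal O(n)$ edges.

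Call an interior vertex of a lane *plain* if it is good, is fixed by $\pi$, and its edges in $H$ are exactly its two edges in $\Gamma$. All but $\mathcal O(n)$ vertices are plain. Therefore all but $\mathcal O(n/L)$ lanes contain twelve consecutive plain vertices $y_1\to\dots\to y_{12}$. Fix one such *stretch* in each of these lanes.

*Step 2: the factors in a stretch have small angles, and the central ones are in order.* Let $y,y'$ be consecutive vertices of a stretch. Name them so that the other edge at $y$ is later than the other edge at $y'$.

An increasing walk from $y$ to $y'$ that leaves $\{y,y'\}$ must leave from $y'$ and return to $y$. It would have to cross $yy'$ twice. So the only increasing walk from $y$ to $y'$ is the edge itself. Its weight is a sine times at most two cosines, each at least $1/\sqrt2$. The angle $\alpha$ of this edge thus satisfies
$$
|\sin\alpha|\le2|V_{y'y}|\le3t.\tag{4}
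$$

Now let $3\le a\le8$, and suppose that $y_{a+1}y_{a+2}$ is earlier than $y_ay_{a+1}$. Every increasing walk from $y_a$ to $y_{a+2}$ must then begin with $y_a,y_{a-1},y_{a-2}$ and end with $y_{a+4},y_{a+3},y_{a+2}$. If such walks exist, their total weight is a product of four signed sines and five entries of orthogonal matrices. By (4), it is at most $81t^4$ in absolute value. This contradicts (3), because $y_a$ is good. Hence the times increase along $y_3,\dots,y_{10}$.

*Step 3: cutting the stretches changes few other entries.* In each stretch, delete the factor on the *cut edge* $y_6y_7$. Call the resulting matrix $V'$ and its factor graph $H'$. Let $R$ be the union of the sets $\{y_5,y_6,y_7,y_8\}$. Note that $\pi$ fixes $R$ pointwise.

Consider increasing walks with both ends outside $R$. Those that avoid every $y_6$ and $y_7$ have the same weight in $V$ and $V'$. Any other such walk runs through $y_4,\dots,y_9$ in some stretch, and so occurs only in $V$.

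Group the latter walks by the last cut edge they cross. After that crossing, the walk is a walk in $H'$ starting at $y_7$, with the same weight as in $V'$. Indeed, it meets no further cut factor, and the only edge of $H'$ at $y_7$ is later than the cut edge. Indexing the stretches by $\lambda$, we obtain
$$
(V-V')_{R^c,R^c}=\sum_\lambda V'_{R^c,\,y_7^\lambda}\;b_\lambda^T .
$$
Here $b_\lambda^T$ is part of a row of an orthogonal matrix, multiplied by the signed sines of $y_4y_5$, $y_5y_6$ and $y_6y_7$. Thus $\|b_\lambda\|\le27t^3$. The columns of $V'$ are orthonormal, so the sum has Frobenius norm at most $27t^3\sqrt{3n}$.

It follows that only $\mathcal O(t^2n)$ entries of this block exceed $t^2/4$ in absolute value. From now on their indices are also called bad. For good indices outside $R$, the entries of $V'$ corresponding to (3) are nonzero, and $V'_{ii}>0.9$.

*Step 4: extracting the cover.* Remove one edge from each lane of $\Gamma$, using the cut edge if the lane has a stretch. This leaves $n$ trees, one for each vertex of the cubic graph. We call them *pieces*. Remove also all edges with a bad end, and call the resulting forest $\Gamma'$.

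The two ends of each edge $ij$ of $\Gamma'$ are connected in $H'$. If the edge meets $R$, it belongs to $H'$. Otherwise $V'_{ii}$ and $V'_{ij}$ are nonzero, and we argue as in Step 1. Moreover,
$$
|E(H')|-|E(\Gamma')|\le M-(d+2n)+\mathcal O(L^{-1}+\eta^2+t^2)\,n.\tag{5}
$$

Each component of $H'$ contributes a nonnegative amount to the left side. A component with a cycle has at least as many edges as vertices. It therefore contributes at least the number of trees of $\Gamma'$ that it contains.

Let $C$ consist of the vertices $v$ of the cubic graph for which one of the following holds:

- the piece of $v$ contains a bad index;
- a lane at $v$ has no stretch;
- the piece of $v$ lies in a component of $H'$ with a cycle.

By (5), $C$ has the claimed size.

Suppose that two neighbors $v,w$ are both outside $C$. Consider the directed cycle of $\Gamma$ through $v^0$, $w^0$ and the two lanes between them. Its vertices lie in tree components of $H'$. They are fixed by $\pi$, by plainness inside $R$ and by Lemma 1(a) outside $R$. Each edge of the cycle carries exactly one factor, by plainness if it meets $R$ and by Lemma 1(b) otherwise.

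Finally, the times increase along each pair of consecutive edges. This follows from Step 2 if the pair meets $R$, and from Lemma 1(c) otherwise. Times cannot increase all the way around a cycle. Hence $C$ is a vertex cover. ∎

**Theorem 1.** *There are constants $c,\epsilon_0>0$ with the following property. Let $\epsilon=\epsilon(d)\in(0,\epsilon_0]$ be rational and computable in time polynomial in $d$. Given a rational $U\in SO(d)$ and $N\le2d$, it is NP-hard to distinguish the cases*

*(i) $\|U-V\|_2\le\epsilon$ for some $V\in\mathcal G_N$;*

*(ii) $\|U-V\|_F\ge c\,\epsilon^{2/3}\sqrt d$ for all $V\in\mathcal G_{\lfloor(1+c)N\rfloor}\mathcal P_d$.*

*Proof.* Fix $L$ large and $\eta,t_0$ small, so that the error term in Lemma 4 is at most $\gamma_0n/2$ for $t\le t_0$. For $\epsilon_0$ small, we can choose a rational $t=\Theta(\epsilon^{1/3})$ with $t\le t_0$ such that the error in Lemma 3 is at most $\epsilon$. Set $N=d+2n+k$.

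A cover of size $k$ gives (i) by Lemma 3. Suppose instead that every cover has more than $k+\gamma_0n$ vertices. By Lemma 4, every product of at most $N+\gamma_0n/2$ factors and a signed permutation has Frobenius error greater than $\eta t^2\sqrt n$. Since $d=3nL$ and $L$ is constant, this gives (ii) for small $c$. ∎

Taking $\epsilon$ exponentially small shows that, for each fixed $a$, approximating the best $N$-term error within a factor $2^{d^a}$ is NP-hard. This holds in the operator, Frobenius and symmetrized Frobenius norms.

## 5. Hardness of Effective Approximation

We now fix a rational $\epsilon\in(0,1]$ and turn to the number of factors. Implied constants may depend on $\epsilon$. The notation of this section is independent of Section 4.

### 5.1. Label Cover

An instance of Label Cover is a bipartite multigraph with a map $\pi_e:[q]\to[q]$ on each edge. A labeling of the vertices satisfies an edge if $\pi_e$ sends its left label to its right label. The *value* is the largest fraction of edges that one labeling satisfies. The *size* $z$ is the larger of $q$ and the number of edges.

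We use two results on distinguishing value $1$ from value at most $s$.

- **(LC1)** For every constant $k$, the problem is NP-hard for $s=(\log z)^{-k}$ (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014).
- **(LC2)** For every $\gamma\in(0,1)$, SAT reduces in quasi-polynomial time to the problem with $s=2^{-(\log z)^{1-\gamma}}$ (Arora et al., 1998; Raz, 1998).

We first make the instance regular. Replace each vertex by as many copies as its degree, so that each side has the same number $n\le z$ of vertices. For copies $a,b$ of a left vertex $\bar a$ and a right vertex $\bar b$, put
$$
p(a\sigma,b\tau)=\frac{\#\{e=(\bar a,\bar b):\pi_e(\sigma)=\tau\}}{\deg\bar a\,\deg\bar b}.
$$
The sum $p_{ab}=\sum_\tau p(a\sigma,b\tau)$ does not depend on $\sigma$, and the matrix $(p_{ab})$ is doubly stochastic.

If the value is $1$, there are labels with $p(a\sigma_a,b\tau_b)=p_{ab}$ for all $a,b$. If the value is at most $s$, then every labeling of the copies satisfies
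$$
\sum_{a,b}p(a\sigma_a,b\tau_b)\le sn.\tag{6}
$$
To see this, give each original vertex the label of a random copy.

### 5.2. A Random Target

We make no attempt to optimize the parameters
$$
\rho=z^2,\qquad J=z^3,\qquad h=z^{12},\qquad m=z^{50},\qquad \ell=Jm.
$$
Let $d$ be the least perfect square with $d\ge n\ell(h+1)$. For large $z$ we have $d\le2n\ell h\le z^{67}$. We divide the coordinates as follows.

- For each left vertex $a$ and each $j\in[J]$ there is a group of $m$ coordinates. Its first $h$ coordinates form the *input block* $(a,j)$.
- For each right vertex $b$ and each $v\in[\ell]$ there is an *output block* $(b,v)$ of $h$ coordinates.
- The remaining coordinates are unused.

The input and output blocks span the *input space* and the *output space*, respectively.

A *left node* is a tuple $x=(a,\sigma,j,u)$ with $\sigma\in[q]$ and $u\in[m]$. It carries a standard Gaussian vector $g_x$ in input block $(a,j)$. A *right node* is a tuple $y=(b,\tau,v)$ with $\tau\in[q]$. It carries a standard Gaussian vector $f_y$ in output block $(b,v)$.

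Join $x$ and $y$ with probability $\rho\,p(a\sigma,b\tau)/\ell$. Let $W_{yx}$ be a uniform random sign if they are joined, and zero otherwise. All these choices are independent. Define a map from the input space to the output space by
$$
A=\frac1{\sqrt{hm\rho q}}\sum_{x,y}W_{yx}\,f_yg_x^T=\frac{FWT}{\sqrt{\rho q}},
$$
where $F$ has columns $f_y/\sqrt h$ and $T$ has rows $g_x^T/\sqrt m$.

If the value is $1$, fix a satisfying labeling before sampling. Call a node *selected* if it carries the label of its vertex. Let $\Pi$ be the coordinate projection onto the selected left nodes. Every neighbor of a selected left node is selected.

**Lemma 5.** *With probability $1-o(1)$ as $z\to\infty$, the following hold.*

*(a) At most $\log z$ edges join the nodes of any input block to the nodes of any output block.*

*(b) For all weights $\alpha_x,\beta_y\in[0,1]$,*
$$
\sum_{x,y}|W_{yx}|\alpha_x\beta_y\le2\sum_{x,y}\mathbb E|W_{yx}|\,\alpha_x\beta_y+2nq\ell.
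$$

*(c) All vectors $f_y,g_x$ have norm at most $2\sqrt h$. Both $F^TF$ and $A^TA$ equal $I+\mathcal O(z^{-4})$.*

*(d) If the value is $1$, the selected subgraph has maximum degree at most $2\rho$, and*
$$
\|W\Pi\|_2=\mathcal O(\sqrt{\rho\log z}),\qquad T^T\Pi T=I+\mathcal O(z^{-5}),\qquad \rho^{-1}T^TW^TW\Pi T=I+\mathcal O(z^{-5}).
$$

*Proof.* The count in (a) is a sum of independent indicators with mean $q\rho p_{ab}/J\le1$. It is at least $i$ with probability at most $1/i!$. A union bound over the polynomially many pairs of blocks gives (a).

By bilinearity, it suffices to prove (b) for weights in $\{0,1\}$. A sum $S$ of independent indicators satisfies $\mathbb Ee^{S}\le e^{2\mathbb ES}$. Each of the $4^{nq\ell}$ choices of weights therefore fails with probability at most $e^{-2nq\ell}$, which proves (b).

The expected left degrees are $\rho$, and the expected right degrees are at most $\rho q$. In the selected subgraph all expected degrees are $\rho$. By Chernoff bounds, all degrees are at most twice these bounds with high probability. In particular, $\|W\|_2^2\le4\rho^2q\le4z^5$. Likewise, the total degree of the nodes in each input block is $\rho qm(1+\mathcal O(z^{-5}))$. The total degree of its selected nodes is $\rho m(1+\mathcal O(z^{-5}))$.

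Condition on such a $W$, and let $M$ be one of $W^TW$, $W^TW\Pi$ and $\Pi$. There are at most $z^5m$ left nodes, so $\|M\|_F^2\le16z^{15}m$. The expectation of
$$
T^TMT=\frac1m\sum_{x,x'}M_{xx'}\,g_xg_{x'}^T
$$
is block diagonal. On each input block it is the identity times $m^{-1}\sum_xM_{xx}$, where $x$ ranges over the nodes of that block. The centered terms belonging to different unordered pairs $\{x,x'\}$ are uncorrelated. Hence
$$
\mathbb E\,\|T^TMT-\mathbb E\,T^TMT\|_F^2\le 4h^2\|M\|_F^2/m^2=\mathcal O(z^{-11}).
$$
Markov's inequality gives the last two estimates in (d). It also gives $T^TW^TWT=\rho q(I+\mathcal O(z^{-5}))$.

The matrix $F^TF$ has diagonal blocks of size $q$. By Gaussian tail bounds, all their entries are within $h^{-1/2}\log z$ of those of the identity, and all vectors have norm at most $2\sqrt h$. Together with the preceding estimate, this proves (c).

Finally, consider a $d_1\times d_2$ matrix of independent signs supported on a fixed graph of maximum degree $\Delta$. Its norm exceeds $u$ with probability at most $(d_1+d_2)e^{-u^2/(2\Delta)}$ (Tropp, 2012). Applying this to the selected subgraph gives the bound on $\|W\Pi\|_2$. ∎

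Let $\hat A=A(A^TA)^{-1/2}$. This is an isometry, and $\hat A=A+\mathcal O(z^{-4})$. Extend it by zero to a $d\times d$ matrix. The target is
$$
U=\exp(\theta\Omega),\qquad \Omega=\hat A-\hat A^T,\qquad \cos\theta=1-\frac{\epsilon^2}2-\delta,\qquad \delta=\frac1{q\log^3z},
$$
with $\theta\in(0,\pi/2)$.

Let $\mathcal E$ be the sum of the input space and its image under $\hat A$. On $\mathcal E$ we have $U=\cos\theta\,I+\sin\theta\,\Omega$, and on $\mathcal E^\perp$ we have $U=I$. For every orthogonal $V$,
$$
\|U-V\|_2^2=\epsilon^2+2\delta-2\Big(\min_{\|\xi\|=1}\langle V\xi,U\xi\rangle-\cos\theta\Big).\tag{7}
$$
So the identity narrowly misses the tolerance. To meet it, $V$ must raise the inner product to at least $\cos\theta+\delta$ in every direction of $\mathcal E$.

### 5.3. A Short Factorization from a Labeling

**Lemma 6.** *Suppose that the value is $1$, that $z$ is large, and that the conclusions of Lemma 5 hold. Then some $V\in\mathcal G_{5d}$ satisfies $\|U-V\|_2\le\epsilon-\delta/2$.*

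*Proof.* Identify the $m$ coordinates of group $(a,j)$ with its $m$ selected left nodes. By Lemma 5(d), $\Pi T$ is within $\mathcal O(z^{-5})$ of a direct sum of $m\times h$ isometries. Givens elimination extends this direct sum to an orthogonal matrix $Q$ that uses at most $mh$ factors per group.

Each output block has one selected node $y$. Let $Q'$ send the first coordinate vector of the block to $f_y/\|f_y\|$, using at most $h-1$ factors per block. Then $Z=Q^TQ'$ is a product of at most $2n\ell h$ factors.

Let $B$ be the skew-symmetric matrix defined as follows. For selected $x$ and $y$, it has entry $W_{yx}/\sqrt{\rho q}$ in the column of $x$ and in the first row of the block of $y$. All entries other than these and their transposes are zero. Put $K=ZBZ^T$. By Lemma 5(d),
$$
\|K\|_2^2=\mathcal O(q^{-1}\log z).
$$

The compressions of $K$ to the input space and to the output space vanish. Its block from the input space to the output space is $FW\Pi T/\sqrt{\rho q}+\mathcal O(z^{-3})$. By Lemma 5(c) and (d), multiplying this block on the left by $\hat A^T$ gives $I/q+\mathcal O(z^{-3})$. With $P_{\mathcal E}$ the orthogonal projection onto $\mathcal E$, we conclude that
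$$
P_{\mathcal E}KP_{\mathcal E}=\Omega/q+\mathcal O(z^{-3}).\tag{8}
$$

Set $\eta=\log^{-2}z$ and $V_0=\exp(\eta K)$. Let $\xi$ be a unit vector whose component in $\mathcal E^\perp$ has norm $r$. Then
$$
\langle\xi,U\xi\rangle=\cos\theta+(1-\cos\theta)r^2,
$$
and (8) gives
$$
\langle K\xi,U\xi\rangle\ge\frac{(1-r^2)\sin\theta}{q}-2\|K\|_2\,r-\mathcal O(z^{-3}).
$$
Since $\|V_0-I-\eta K\|_2\le\eta^2\|K\|_2^2$, it follows that
$$
\langle V_0\xi,U\xi\rangle-\cos\theta\ \ge\ \frac{\eta\sin\theta}q+(1-\cos\theta-\eta)r^2-2\eta\|K\|_2\,r-\eta^2\|K\|_2^2-\mathcal O(z^{-3}).
$$
The coefficient of $r^2$ is at least $\epsilon^2/4$ for large $z$. Minimizing over $r$ bounds the right side from below by
$$
\frac{\sin\theta}{q\log^2z}-\mathcal O\Big(\frac1{q\log^3z}\Big)\ge2\delta .
$$
By (7), $\|U-V_0\|_2\le\epsilon-\delta$.

It remains to factor $V_0=Z\exp(\eta B)Z^T$. The selected subgraph is bipartite with maximum degree at most $2\rho$, so it splits into $2\rho$ matchings. Accordingly, write $\eta B=\sum_iB_i$, where $\sum_i\|B_i\|_2\le2z$. The first-order Trotter bound with $k=z^5$ steps is
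$$
\Big\|\exp(\eta B)-\Big(\prod_i\exp(B_i/k)\Big)^k\Big\|_2\le\frac{(\sum_i\|B_i\|_2)^2}{k}\le4z^{-3}\le\frac\delta2.
$$
Each step uses one Givens factor per edge, for a total of at most $2\rho n\ell z^5\le n\ell h$. Together with $Z$ and $Z^T$, this gives at most $5n\ell h\le5d$ factors. ∎

### 5.4. Information Theoretic Lower Bound

The next lemma does not refer to Givens factors. It applies to any class of orthogonal matrices with short descriptions.

**Lemma 7.** *Suppose that the value is at most $s$, where $z^{-1}\le s\le(\log z)^{-40}$, and put $\kappa=s^{-1/4}$. Let $\mathcal V\subset O(d)$ be a family of at most $e^{\kappa d}$ matrices that does not depend on the random choices. With probability $1-o(1)$, every $V\in\mathcal V$ satisfies $\|U-V\|_2\ge\epsilon+\delta/3$.*

*Proof.* Condition on a matrix $W$ that satisfies Lemma 5(a) and (b). Let $\omega=(f,g)$ collect all the Gaussian vectors.

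Fix $V\in\mathcal V$. For an input block $\iota$, let $S_\iota$ be the submatrix of $V$ with columns in $\iota$ and rows in the output space. Let $\hat S_\iota=S_\iota/\|S_\iota\|_F$, or zero if $S_\iota=0$. Consider the bilinear form
$$
\Psi_\iota(\omega)=\Big\langle\hat S_\iota,\ \sum_{x\in\iota,\;y}W_{yx}f_yg_x^T\Big\rangle ,
$$
where the inner product is the Frobenius one. We show that $\Psi_\iota$ is small for at least one block.

*Step 1: $\omega$ is close to a point that is typical for $V$.* The expectation $\mathbb E\Psi_\iota^2$ is a sum over the edges $xy$ with $x\in\iota$. The term of such an edge is the squared Frobenius norm of the rows of $\hat S_\iota$ in the block of $y$. The expectation $\mathbb E\|\nabla\Psi_\iota\|^2$ is twice the same sum. By Lemma 5(a),
$$
\mathbb E\big(\Psi_\iota^2+\|\nabla\Psi_\iota\|^2\big)\le3\log z .
$$

Let $\mathcal B_V$ be the closed set of points $\omega'$ whose vectors all have norm at most $2\sqrt h$ and which satisfy
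$$
\sum_\iota\big(\Psi_\iota(\omega')^2+\|\nabla\Psi_\iota(\omega')\|^2\big)\le12\,nJ\log z.\tag{9}
$$
There are $nJ$ input blocks, so Markov's inequality shows that $\mathcal B_V$ has Gaussian measure at least $1/2$.

For any set of measure at least $1/2$, a standard Gaussian vector is at distance more than $u$ from the set with probability at most $e^{-u^2/2}$ (Borell, 1975). Take $u^2=4\kappa d$ and apply a union bound over $\mathcal V$. With probability at least $1-e^{-\kappa d}$, every $V\in\mathcal V$ admits a decomposition
$$
\omega=\omega'+\Delta,\qquad\omega'\in\mathcal B_V,\qquad\|\Delta\|^2\le4\kappa d\le8\kappa n\ell h .
$$
Assume from now on that this event and Lemma 5(c) hold. The rest of the proof is deterministic.

*Step 2: the displacement defines short lists of labels.* Put $\alpha_x=\|\Delta g_x\|^2/(16h)$ and $\beta_y=\|\Delta f_y\|^2/(16h)$. These numbers lie in $[0,1]$. Let $\bar\alpha_{a\sigma}$ and $\bar\beta_{b\tau}$ be their averages over the $\ell$ nodes with the given vertex and label. Then
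$$
\sum_{a,\sigma}\bar\alpha_{a\sigma}+\sum_{b,\tau}\bar\beta_{b\tau}\le\kappa n .
$$

Call $a$ *light* if $\sum_\sigma\bar\alpha_{a\sigma}\le2\kappa$. At least half of the left vertices are light. Call $b$ light if $\sum_\tau\bar\beta_{b\tau}\le\Lambda$, where $\Lambda=s^{-5/8}$. We claim that
$$
\sum_{a\text{ light}}\ \sum_{b,\sigma,\tau}p(a\sigma,b\tau)\,\bar\alpha_{a\sigma}\bar\beta_{b\tau}\ \le\ 2\kappa\Lambda sn+\frac{2\kappa^2n}{\Lambda}\ =\ 4s^{1/8}n.\tag{10}
$$

For the first term, label the vertices independently. Let a light $a$ receive $\sigma$ with probability at least $\bar\alpha_{a\sigma}/(2\kappa)$, and let a light $b$ receive $\tau$ with probability at least $\bar\beta_{b\tau}/\Lambda$. Taking expectations in (6) bounds the contribution of the light $b$ by $2\kappa\Lambda sn$.

There are at most $\kappa n/\Lambda$ other right vertices. Since $\bar\beta_{b\tau}\le1$, each contributes at most $2\kappa\sum_ap_{ab}=2\kappa$. This proves (10).

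Now apply Lemma 5(b), with $\alpha_x$ set to zero unless its vertex is light. Using (10) and $q/\rho\le s$, we get
$$
\sum_{x\text{ at a light vertex}}\ \sum_y|W_{yx}|\alpha_x\beta_y\le8\rho\ell ns^{1/8}+2nq\ell\le10\rho\ell ns^{1/8}.\tag{11}
$$

*Step 3: one block has small correlation.* By bilinearity,
$$
\Psi_\iota(\omega)=\Psi_\iota(\omega')+\langle\nabla\Psi_\iota(\omega'),\Delta\rangle+\Psi_\iota(\Delta).
$$
We average the squares of these three terms over the input blocks of light vertices. There are at least $nJ/2$ such blocks.

By (9), the first two averages are $\mathcal O(\kappa n\ell h\log z)=\mathcal O(z^5mh\log z)$. For the third, the Cauchy–Schwarz inequality and Lemma 5(a) give
$$
\Psi_\iota(\Delta)^2\le\Big\|\sum_{x\in\iota,\;y}W_{yx}\,\Delta f_y\,\Delta g_x^T\Big\|_F^2\le256h^2\log z\sum_{x\in\iota,\;y}|W_{yx}|\alpha_x\beta_y .
$$
By (11), its average is $\mathcal O(h^2m\rho\,s^{1/8}\log z)$.

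Since $h=z^{12}$ and $s^{1/8}\le\log^{-5}z$, some block $\iota$ satisfies $\Psi_\iota(\omega)^2=\mathcal O(h^2m\rho/\log^4z)$. Let $\hat A_\iota$ denote the columns of $\hat A$ in this block, and put
$$
\chi=\frac{\langle\hat S_\iota,\hat A_\iota\rangle}{\sqrt h}=\frac{\Psi_\iota(\omega)}{h\sqrt{m\rho q}}+\mathcal O(z^{-4}).
$$
Then $\chi^2=\mathcal O(1/(q\log^4z))$, which is at most $\delta/4$ for large $z$.

*Step 4: this block violates the tolerance.* Put $w=\|S_\iota\|_F/\sqrt h$. The columns of $V$ are unit vectors, so $h^{-1}\sum_{i\in\iota}V_{ii}\le\sqrt{1-w^2}$. Therefore
$$
\frac1h\sum_{i\in\iota}\langle Ve_i,Ue_i\rangle\le\sqrt{1-w^2}\,\cos\theta+w\chi\sin\theta\le\sqrt{\cos^2\theta+\chi^2}\le\cos\theta+\frac\delta2,
$$
where the last step uses $\cos\theta\ge1/4$. By (7), $\|U-V\|_2^2\ge\epsilon^2+\delta$. Hence $\|U-V\|_2\ge\epsilon+\delta/3$. ∎

**Theorem 2.** *Fix a rational $\epsilon\in(0,1]$. Consider the problem of distinguishing*
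$$
\mathrm C_\epsilon(U)\le5d\qquad\text{from}\qquad\mathrm C_\epsilon(U)>d\,\phi(d)
$$
*for a given rational $U\in SO(d)$.*

*(a) For $\phi(d)=\log^kd$ with any constant $k\ge1$, the problem is NP-hard under randomized polynomial-time reductions.*

*(b) For $\phi(d)=2^{(\log d)^{1-\gamma}}$ with any $\gamma\in(0,1)$, it has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$.*

*Proof.* Start from a Label Cover instance with $z^{-1}\le s\le(\log z)^{-40}$. The construction of Section 5.2 takes time polynomial in $z$.

To make its output rational, note that $U=(I+Y)(I-Y)^{-1}$ for $Y=\tan(\theta/2)\,\Omega$. This map is $2$-Lipschitz on skew-symmetric matrices. Sample the Gaussians to polynomially many bits, and replace $Y$ by a rational skew-symmetric matrix within $z^{-3}$ that keeps its zero rows. The result is rational, exactly orthogonal, and within $2z^{-3}=o(\delta)$ of $U$. In the unlikely event that $\|A^TA-I\|_2>1/2$, output the identity.

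If the value is $1$, Lemma 6 gives $\mathrm C_\epsilon\le5d$ with probability $1-o(1)$.

If the value is at most $s$, put
$$
N=\Big\lfloor\frac{s^{-1/4}\,d}{7\log d}\Big\rfloor ,
$$
so that $d\le N\le d^2$. As in the covering argument of Frerix and Bruna, round all angles to multiples of $1/(Nd)$. This moves any element of $\mathcal G_N\mathcal P_d$ by at most $1/d=o(\delta)$ in operator norm. The number of rounded elements is at most
$$
(7Nd^3)^N(2d)^d\le e^{7N\log d}\le e^{\kappa d}.
$$
Applying Lemma 7 to this family gives $\mathrm C_\epsilon>N$ with probability $1-o(1)$.

Since $\log d=\Theta(\log z)$, part (a) follows from (LC1) with a sufficiently large exponent. Part (b) follows from (LC2) with $\gamma/2$ in place of $\gamma$. ∎

The reduction turns soundness $s$ into a gap of order $s^{-1/4}/\log d$. The Projection Games Conjecture (Moshkovitz, 2015) asserts NP-hardness for polynomially small $s$. Under that conjecture, part (a) therefore holds with $\phi(d)=d^c$ for some $c>0$.

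### 5.5. Application: Graph Fourier Transform

Suppose that the Laplacian of a weighted graph has distinct eigenvalues. Its orthonormal eigenbasis $\Phi$ is then unique up to a signed permutation of the columns. Hence $\mathrm C_\epsilon(\Phi)$ depends only on the graph.

**Proposition 1.** *Theorem 2 remains true, with $7d$ in place of $5d$, when the input is a complete graph on $d$ vertices with positive rational weights and distinct Laplacian eigenvalues, and $U$ is its Fourier basis.*

*Proof.* The matrix $U$ of Theorem 2 fixes a coordinate vector $e_{i_0}$ outside the input and output spaces. Since $d$ is a square, the constant unit vector $u$ is rational. So is the Householder reflection $R$ that exchanges $e_{i_0}$ and $u$. This reflection is a product of at most $2d$ Givens factors and a sign matrix. Thus $\Phi=RU$ satisfies
$$
|\mathrm C_\epsilon(\Phi)-\mathrm C_\epsilon(U)|\le2d.
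$$
The loss of $2d$ in the lower bound is absorbed by adjusting $k$ or $\gamma$.

Let $D$ be diagonal, with $D_{i_0i_0}=0$ and $D_{ii}=1+i/(2d^2)$ otherwise. The matrix $\Phi D\Phi^T$ annihilates $u$ and is within $1/(2d)$ of $I-uu^T$. Its off-diagonal entries are therefore negative and its rows sum to zero. It is the Laplacian of a weighted complete graph with Fourier basis $\Phi$. ∎

## 6. Discussion

Under standard worst-case assumptions, neither the error nor the length of an optimal Givens approximation can be estimated efficiently. Theorem 1 locates one obstacle in the order of the factors: almost all the planes can be read off the matrix, and the problem is still hard. Theorem 2 shows that an algorithm cannot always meet a given operator norm tolerance, even with polylogarithmically many times the optimal number of rotations. Guarantees of this kind for descent methods must therefore restrict the input or relax the tolerance.

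Several questions remain open.

1. In Theorem 2, the two cases differ in error only by an amount that tends to zero with $d$. We do not know whether a large gap in length is still NP-hard when the error may grow by a constant factor, or when it is measured in the Frobenius norm.
2. Theorem 1 permits exponentially small error. It does not settle the complexity of the shortest *exact* factorization.
3. The graphs in Proposition 1 are dense and weighted. Our reduction does not cover sparse unweighted graphs.
4. Our results do not determine the computational threshold of the random planted model of Frerix and Bruna.
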